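# Sharp Limits of Pooled Decoding from 1-Bit Measurements with Node-Specific Covariances

Claude

*Autonomous unpublished manuscript*

*Abstract:* Least squares decoding of 1-bit measurements over a network tolerates unequal noise levels and sign flips when all nodes share one sensing covariance. We determine what happens when they do not. Suppose each node has an unknown sub-Gaussian design that satisfies the linearity condition and has covariance eigenvalues in $[1,K]$. Suppose also that the local least squares gains are positive, bounded away from zero, and within a factor $r$ of each other. The worst-case angle between the least squares limit and the signal is then $2\arctan\{\frac{\sqrt r-1}{\sqrt r+1}\frac{K-1}{2\sqrt K}\}$, already for Gaussian designs. On an even number of nodes, no decoder that ignores the origin of each measurement can guarantee an angle below $\arctan\{\frac{r-1}{r+1}\frac{K-1}{2\sqrt K}\}$ over all such designs, at any sample size. An explicit ridge estimator attains this angle asymptotically. By contrast, a polynomial-time decoder that pairs measurements within nodes attains the minimax rate $\{s\log(ep/s)/N\}^{1/2}$ for $s$-sparse signals in $\mathbb R^p$ from $N$ measurements, with only two per node. If individual gains may be negative, three per node are necessary and, computation aside, sufficient for recovery up to sign.

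*Key words and phrases:* Heterogeneous covariances, incidental parameters, linearity condition, minimax lower bound, 1-bit compressive sensing.

## 1. Introduction

In 1-bit compressive sensing (CS), a sparse signal is recovered from the signs of linear measurements (Boufounos and Baraniuk, 2008). Chen, Zhu and Zhu (in press), henceforth CZZ, study a network of $m$ nodes in which node $j$ follows

$$Y_j=\xi_j\,\mathrm{sign}(\mathbf x_j^{\mathrm T}\boldsymbol\beta^\dagger+\varepsilon_j),\qquad j=1,\dots,m.\tag{1.1}$$

The sensing vector $\mathbf x_j\in\mathbb R^p$, the mean-zero noise $\varepsilon_j$ and the flip $\xi_j\in\{-1,1\}$ are independent, with $\mathbb P(\xi_j=1)=q_j$ and $\mathrm{sign}(0)=1$. Each node holds $n$ measurements, and all $N=mn$ are independent. We normalize $|\boldsymbol\beta^\dagger|_2=1$.

CZZ compute the pooled $\ell_1$-penalized least squares (LS) estimate by a decentralized algorithm and obtain the rate $(s\log p/N)^{1/2}$. Their theory lets the design be any sub-Gaussian law satisfying a linearity condition, but requires a common covariance and $p<n$. Their Section 4.4 reports stable performance when the covariances differ, and credits this to the LS formulation. Three questions follow.

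1. *Bias:* How far from the signal can LS point when the covariances differ?
2. *Pooling:* Can a different loss or algorithm repair this on the pooled data?
3. *Local Sample Size:* If not, how many measurements must each node hold?

That LS recovers a single-index direction goes back to Brillinger (1982) and Li and Duan (1989). Plan and Vershynin (2016), Huang et al. (2018) and Chen and Zhu (2023) developed this principle for sparse and 1-bit recovery with one covariance. In sufficient dimension reduction across groups, Chiaromonte et al. (2002) assumed a common covariance, and Wen and Cook (2007) removed that assumption for a fixed number of large groups. Zhang et al. (2024) handle unequal covariances in multi-task linear regression by local whitening. Both remedies invert a sample covariance within each group. Fan et al. (2023) study a different bias of pooled LS, caused by endogenous covariates.

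Our contributions are as follows, under the assumptions of Sections 2 and 3.

- *The Exact Bias of Least Squares:* We find the largest possible angle between the LS limit and the signal. It can be a right angle on four Gaussian nodes (Theorem 1).
- *The Exact Limit of Pooling:* For even $m$, we find the asymptotic minimax angle among all pooled decoders. It is attained by adding a ridge penalty that does not vanish with $N$ (Theorems 2 and 3).
- *The Necessary Local Sample Size:* If all $q_j\ge1/2$, two measurements per node give the minimax rate, with no condition relating $p$ to $n$ (Theorems 4 and 5). If some $q_j$ may be below $1/2$, the threshold is three (Theorem 6).

To our knowledge, these constants and thresholds are new. Several ideas behind them are not. The LS limit is a matrix-weighted average in the sense of Chamberlain and Leamer (1976), and we bound it using the operator angle of Gustafson (1968). Our pairing resembles the quasi-differencing of multiplicative effects in panel data (Wooldridge, 1997). Duchi et al. (2022) found a similar gap between one and two samples per user in subspace recovery. The iteration adapts normalized hard thresholding (Jacques et al., 2013), with an enlarged sparsity level as in Jain et al. (2014).

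Section 2 introduces the decoders, Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. All proofs are in the Supplementary Material after the references.

We write $\angle(\mathbf u,\mathbf v)\in[0,\pi]$ for the angle between nonzero vectors and $\mathbb S_k$ for the set of $k$-sparse unit vectors in $\mathbb R^p$. The operator $H_k$ keeps $k$ entries of largest magnitude, and $[t]_B=\max\{-B,\min(t,B)\}$. We put $d_k=k\log(ep/k)$. The constants $c,C$ may change from line to line.

## 2. Decoding with Node-Specific Covariances

### 2.1 Least squares and local gains

Fix $K>1$. We impose the linearity condition at each node with that node's own covariance.

(B1) The vector $\mathbf x_j$ has mean zero and covariance $\boldsymbol\Sigma_j$, with $\mathbf I\preceq\boldsymbol\Sigma_j\preceq K\mathbf I$, and $E(\mathbf x_j\mid\mathbf x_j^{\mathrm T}\boldsymbol\beta^\dagger)$ is linear in $\mathbf x_j^{\mathrm T}\boldsymbol\beta^\dagger$.

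The slope of this linear function must be $\boldsymbol\Sigma_j\boldsymbol\beta^\dagger/(\boldsymbol\beta^{\dagger\mathrm T}\boldsymbol\Sigma_j\boldsymbol\beta^\dagger)$. Conditioning on the index gives

$$\boldsymbol\mu_j\overset{\text{def}}=E(Y_j\mathbf x_j)=\kappa_j\boldsymbol\Sigma_j\boldsymbol\beta^\dagger,\qquad \kappa_j\overset{\text{def}}=\frac{E(Y_j\mathbf x_j^{\mathrm T}\boldsymbol\beta^\dagger)}{\boldsymbol\beta^{\dagger\mathrm T}\boldsymbol\Sigma_j\boldsymbol\beta^\dagger}.\tag{2.1}$$

We call $\kappa_j$ the *gain* of node $j$. It satisfies $|\kappa_j|\le1$. If $q_j\ge1/2$, then $E(Y_j\mid\mathbf x_j)$ is nondecreasing in the index, so $\kappa_j\ge0$.

Let $\bar\kappa$, $\bar{\boldsymbol\mu}$ and $\bar{\boldsymbol\Sigma}$ be the averages over nodes. With $m$, $p$ and the node laws fixed, the estimator of CZZ converges as $n\to\infty$ to

$$\boldsymbol\beta^*=\bar{\boldsymbol\Sigma}^{-1}\bar{\boldsymbol\mu}=\Big(\sum_j\boldsymbol\Sigma_j\Big)^{-1}\sum_j\kappa_j\boldsymbol\Sigma_j\boldsymbol\beta^\dagger.$$

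This is proportional to $\boldsymbol\beta^\dagger$ if either the gains or the covariances agree. It need not be when both vary.

### 2.2 Pooled decoders

A *decoder* is a possibly randomized map from the data to a direction. It may know the constants in our assumptions, but not the node laws. It is *pooled* if it depends only on the unordered collection of the $N$ pairs $(\mathbf x_{i,j},Y_{i,j})$. The penalized LS solution is pooled, whichever algorithm computes it. So is the sparse ridge estimator, defined for $r>1$ by

$$\widehat{\mathbf c}\in\arg\min_{|\mathbf c|_0\le k}\ \frac1{2N}\sum_{i,j}(Y_{i,j}-\mathbf x_{i,j}^{\mathrm T}\mathbf c)^2+\frac\nu2|\mathbf c|_2^2,\qquad \nu=\frac{(K+1)(r-1)^2}{8r}.\tag{2.2}$$

### 2.3 Paired hard thresholding

By (2.1), $\boldsymbol\mu_j$ is parallel to $\boldsymbol\Sigma_j\boldsymbol\beta^\dagger$. This relation can be expressed without the gain and without a matrix inverse. Define

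$$\boldsymbol\Psi_j(\mathbf b)=(\mathbf b^{\mathrm T}\boldsymbol\Sigma_j\mathbf b)\boldsymbol\mu_j-(\boldsymbol\mu_j^{\mathrm T}\mathbf b)\boldsymbol\Sigma_j\mathbf b.$$

**Lemma 1.** Assume (B1). Let $|\mathbf b|_2=1$ and $\theta=\angle(\mathbf b,\boldsymbol\beta^\dagger)$. Then $\mathbf b^{\mathrm T}\boldsymbol\Psi_j(\mathbf b)=0$ and $|\boldsymbol\Psi_j(\mathbf b)|_2\le|\kappa_j|K^2\sin\theta$. Moreover, $\boldsymbol\beta^{\dagger\mathrm T}\boldsymbol\Psi_j(\mathbf b)=\kappa_jG_j(\mathbf b)$ with $G_j(\mathbf b)\ge\sin^2\theta$.

Thus every node with positive gain turns $\mathbf b$ toward the signal, whatever its covariance. For two measurements $(\mathbf x,Y)$ and $(\mathbf x',Y')$ from node $j$, put

$$\boldsymbol\psi(\mathbf b)=Y'\,[\mathbf x^{\mathrm T}\mathbf b]_B\big\{[\mathbf x^{\mathrm T}\mathbf b]_B\,\mathbf x'-[\mathbf x'^{\mathrm T}\mathbf b]_B\,\mathbf x\big\}.\tag{2.3}$$

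Without clipping, its mean is exactly $\boldsymbol\Psi_j(\mathbf b)$. Each node forms $\lfloor n/2\rfloor$ disjoint pairs, and $\widehat{\boldsymbol\Psi}$ is the average of (2.3) over all pairs.

**Algorithm 1** Paired Hard Thresholding.

**Input:** The data, the bound $K$, the sparsity level $k$, the clipping level $B$, and the number of iterations $T$.

1. Compute $\widehat{\boldsymbol\mu}=N^{-1}\sum_{i,j}Y_{i,j}\mathbf x_{i,j}$.
2. Set $\mathbf b_0=H_k(\widehat{\boldsymbol\mu})/|H_k(\widehat{\boldsymbol\mu})|_2$ and $\eta=1/\{2K^4|H_k(\widehat{\boldsymbol\mu})|_2\}$.
3. For $t=0,\dots,T-1$, set $\mathbf z=\mathbf b_t+\eta\widehat{\boldsymbol\Psi}(\mathbf b_t)$ and $\mathbf b_{t+1}=H_k(\mathbf z)/|H_k(\mathbf z)|_2$.

**Output:** $\mathbf b_T$, taken to be $\mathbf e_1$ if a denominator vanishes.

An iteration needs only the sum of one $p$-vector per node. On a connected network, messages between neighbors along a spanning tree deliver this sum to every node in as many rounds as the tree's diameter.

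## 3. Theoretical Results

A *configuration* consists of a signal and $m$ node laws of the form (1.1). We use the following further assumptions.

(B2) The signal is $s$-sparse, $\bar\kappa\ge\kappa_0>0$, and $E\exp\{(\mathbf x_j^{\mathrm T}\mathbf u)^2/L^2\}\le2$ for all $j$ and all unit vectors $\mathbf u$.

(B3) All gains are nonnegative.

(B4) All gains are positive, and $\max_j\kappa_j\le r\min_j\kappa_j$ for a given $r>1$.

Assumption (B4) implies (B3). Assumption (B3) also admits nodes that output pure noise. Define $\phi\in(0,\pi/2)$ by $\sin\phi=(K-1)/(K+1)$, so that $\tan\phi=(K-1)/(2\sqrt K)$, and let

$$\theta_{\rm LS}=2\arctan\Big(\frac{\sqrt r-1}{\sqrt r+1}\tan\phi\Big),\qquad \theta_{\rm pool}=\arctan\Big(\frac{r-1}{r+1}\tan\phi\Big).$$

We first give the bias of LS.

**Theorem 1.** Under (B1) and (B4), $\angle(\boldsymbol\beta^*,\boldsymbol\beta^\dagger)\le\theta_{\rm LS}$. If $p\ge2$ and $m/(1+\sqrt r)$ is an integer, equality holds for a configuration with Gaussian designs and standard normal noise. For general $r$, such configurations approach equality as $m\to\infty$.

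The next theorem shows that changing the loss cannot remove the error.

**Theorem 2.** There are $L$ and $\kappa_0$, depending only on $K$ and $r$, with the following property. Let $m$ be even, $n\ge1$ and $p\ge s\ge2$. For every pooled decoder $\widehat{\mathbf b}$, some configuration satisfying (B1)–(B4), with no noise and no flips, has

$$\mathbb P\{\angle(\widehat{\mathbf b},\boldsymbol\beta^\dagger)\ge\theta_{\rm pool}\}\ge1/4.$$

If $n=1$, this holds for every decoder.

The constant $\theta_{\rm pool}$ is sharp.

**Theorem 3.** Fix $K,r,L,\kappa_0$. Let $k\le p$ satisfy $d_k/N\to0$ and either $k/s\to\infty$ or $k=p$. Uniformly over configurations satisfying (B1)–(B4), the estimator (2.2) obeys

$$\angle(\widehat{\mathbf c},\boldsymbol\beta^\dagger)\le\theta_{\rm pool}+o_p(1).$$

A suitable $k$ exists whenever $d_s/N\to0$. When $p/N\to0$, ordinary ridge regression suffices. The ratio $\theta_{\rm LS}/\theta_{\rm pool}$ tends to one as $r\to1$ and to two as $r\to\infty$.

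The error floor disappears once the decoder knows which measurements share a node.

**Theorem 4.** Assume (B1)–(B3), $n\ge2$ and $d_s\le N$. Take $k=\min\{p,(1+\lceil2^{12}K^{10}\rceil)s\}$ and $B=(N/d_s)^{1/6}$. For every $T\ge0$, Algorithm 1 satisfies

$$E|\mathbf b_T-\boldsymbol\beta^\dagger|_2\le\sqrt2\Big(1-\frac1{32K^5}\Big)^T+\frac C{\kappa_0}\sqrt{\frac{s\log(ep/s)}N},$$

where $C$ depends only on $K$ and $L$.

For fixed $K$, the second term dominates after $O(\log N)$ iterations. Its order cannot be improved.

**Theorem 5.** There are absolute constants $c,L_0>0$ such that, for $L\ge L_0$, $\kappa_0\le1/4$, $2\le s\le p/2$ and all $m,n$,

$$\inf_{\widehat{\mathbf b}}\ \sup\ E\sin\angle(\widehat{\mathbf b},\boldsymbol\beta^\dagger)\ge c\min\{1,\kappa_0^{-1}(d_s/N)^{1/2}\}.$$

The infimum is over all decoders, and the supremum is over configurations satisfying (B1)–(B3). If the supremum is restricted to identical nodes with $\boldsymbol\Sigma_j=\mathbf I$, no noise and no flips, the left side is still at least $c\min\{1,(d_s/N)^{1/2}\}$.

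The first bound is a routine application of Fano's inequality; see Plan et al. (2017) for related bounds. The second is specific to the linearity condition. For noiseless Gaussian measurements, the error can be of order $s/N$ up to logarithms (Jacques et al., 2013). No such improvement holds over the class of unknown designs that CZZ allow.

CZZ also allow $q_j<1/2$, as long as the average gain is nonzero. With unequal covariances, this costs exactly one more measurement per node.

**Theorem 6.** Consider configurations satisfying only (B1) and (B2).

(a) There are $L$ and $\kappa_0$, depending only on $K$, such that the following holds for $n=2$, $p\ge s\ge2$ and all large $m$. For every decoder, some configuration has $\mathbb P\{\sin\angle(\widehat{\mathbf b},\boldsymbol\beta^\dagger)\ge\sin(\phi/2)\}\ge1/3$.

(b) If $n\ge3$ and $d_s\le N$, there is a decoder with $E\sin\angle(\widehat{\mathbf b},\boldsymbol\beta^\dagger)\le C\kappa_0^{-2}(d_s/N)^{1/2}$, where $C$ depends only on $L$.

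## 4. Numerical Illustrations

The table evaluates the two formulas.

| $K$ | $r$ | $\theta_{\rm LS}$ | $\theta_{\rm pool}$ |
|---|---|---|---|
| 2 | 2 | 6.9° | 6.7° |
| 4 | 4 | 28.1° | 24.2° |
| 9 | 9 | 67.4° | 46.8° |
| $9+4\sqrt5\approx17.9$ | 9 | 90° | 58.0° |

In the last row, four Gaussian nodes suffice to make the LS limit orthogonal to the signal.

A small noiseless example shows what pooling loses. Let one node be uniform on $\{\pm(2,1),\pm(1,0)\}$ and the other on $\{\pm(2,-1),\pm(3,0)\}$. For the signal direction $(1,-1)$, the index has constant magnitude at each node, so both nodes satisfy the linearity condition. Now exchange the points $\pm(2,1)$ and $\pm(2,-1)$ between the nodes. The condition then holds for the orthogonal direction $(1,1)$. Every label is unchanged, and so is the pooled law.

## 5. Conclusion

The common covariance in the theory of CZZ cannot be dropped for any pooled decoder. It can be dropped, together with the restriction $p<n$, for a decoder that pairs measurements within nodes of nonnegative gain.

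Our results have three limitations. First, Theorem 2, the second part of Theorem 5 and Theorem 6(a) use non-elliptical designs chosen together with the signal. They describe what the linearity condition alone permits, and do not exclude better decoders for Gaussian or known designs. Second, the dependence on $K$ in Theorem 4 is not optimized. Third, the decoder in Theorem 6(b) and the estimator (2.2) with $k<p$ search over supports, and we make no computational claim for them.

## References

Barbour, A. D. and P. Hall (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc. 95*, 473–480.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Boufounos, P. T. and R. G. Baraniuk (2008). 1-bit compressive sensing. In *Proc. CISS*, 16–21.

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 97–114.

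Chamberlain, G. and E. E. Leamer (1976). Matrix weighted averages and posterior bounds. *J. Roy. Statist. Soc. B 38*, 73–84.

Chen, C. and L. Zhu (2023). Distributed decoding from heterogeneous 1-bit compressive measurements. *J. Comput. Graph. Statist. 32*, 884–894.

Chen, C., L. Zhu, and Z. Zhu (in press). Efficient decoding from heterogeneous 1-bit compressive measurements over networks. *Statistica Sinica*, doi:10.5705/ss.202024.0329.

Chiaromonte, F., R. D. Cook, and B. Li (2002). Sufficient dimension reduction in regressions with categorical predictors. *Ann. Statist. 30*, 475–497.

Diakonikolas, I., D. M. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*.

Duchi, J., V. Feldman, L. Hu, and K. Talwar (2022). Subspace recovery from heterogeneous data with non-isotropic noise. In *NeurIPS*.

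Fan, J., C. Fang, Y. Gu, and T. Zhang (2023). Environment invariant linear least squares. arXiv:2303.03092.

Gustafson, K. (1968). The angle of an operator and positive operator products. *Bull. Amer. Math. Soc. 74*, 488–492.

Huang, J., Y. Jiao, X. Lu, and L. Zhu (2018). Robust decoding from 1-bit compressive sampling with ordinary and regularized least squares. *SIAM J. Sci. Comput. 40*, A2062–A2086.

Jacques, L., J. N. Laska, P. T. Boufounos, and R. G. Baraniuk (2013). Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inform. Theory 59*, 2082–2102.

Jain, P., A. Tewari, and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. In *NeurIPS*.

Li, K.-C. and N. Duan (1989). Regression analysis under link violation. *Ann. Statist. 17*, 1009–1052.

Plan, Y. and R. Vershynin (2016). The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory 62*, 1528–1537.

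Plan, Y., R. Vershynin, and E. Yudovina (2017). High-dimensional estimation with geometric constraints. *Inf. Inference 6*, 1–40.

Wen, X. and R. D. Cook (2007). Optimal sufficient dimension reduction in regressions with categorical predictors. *J. Statist. Plann. Inference 137*, 1961–1978.

Wooldridge, J. M. (1997). Multiplicative panel data models without the strict exogeneity assumption. *Econometric Theory 13*, 667–678.

Zhang, T. T., L. F. Toso, J. Anderson, and N. Matni (2024). Sample-efficient linear representation learning from non-IID non-isotropic data. In *ICLR*.

## Supplementary Material

Write $\boldsymbol\beta=\boldsymbol\beta^\dagger$, $\bar K=(K+1)/2$, $\sigma=\sin\phi$ and $\Delta=(r-1)/(r+1)$. We use three elementary facts.

(F1) A symmetric matrix with eigenvalues in $[1,K]$ equals $\bar K(\mathbf I+\mathbf E)$ with $\|\mathbf E\|_{\rm op}\le\sigma$. It therefore turns each vector by at most $\phi$, and so does any positive combination of such matrices.

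(F2) If $\mathbf u,\mathbf v\in\mathbb R^2$ are unit vectors, then $\bar K(\mathbf u\mathbf u^{\mathrm T}+\mathbf v\mathbf v^{\mathrm T})$ has eigenvalues $\bar K(1\pm\mathbf u^{\mathrm T}\mathbf v)$. These are $1$ and $K$ when $|\mathbf u^{\mathrm T}\mathbf v|=\sigma$.

(F3) If $\mathbf x$ is symmetric about zero and $\mathbf x^{\mathrm T}\boldsymbol\beta\in\{0,\pm\ell\}$, then the linearity condition holds, because an odd function on these three points is linear.

Planar designs are extended to $\mathbb R^p$ by appending independent standard normal coordinates.

### A. Proof of Lemma 1

The first claim is immediate. By (2.1),
$$\boldsymbol\Psi_j(\mathbf b)=\kappa_j\boldsymbol\Sigma_j(\boldsymbol\beta\mathbf b^{\mathrm T}-\mathbf b\boldsymbol\beta^{\mathrm T})\boldsymbol\Sigma_j\mathbf b,$$
and the middle matrix has operator norm $\sin\theta$. With $\mathbf U=(\mathbf b,\boldsymbol\beta)$, the same identity gives $G_j(\mathbf b)=\det(\mathbf U^{\mathrm T}\boldsymbol\Sigma_j\mathbf U)\ge\det(\mathbf U^{\mathrm T}\mathbf U)=\sin^2\theta$. ∎

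### B. Proof of Theorem 1

*Upper bound.* Rescale the gains to lie in $[1,r]$, which only rescales $\boldsymbol\beta^*$. Write $\kappa_j=w_jr+1-w_j$ with $w_j\in[0,1]$. Set $\mathbf Q=\sum_jw_j\boldsymbol\Sigma_j$ and $\mathbf P=\sum_j(1-w_j)\boldsymbol\Sigma_j$. The normal equations become

$$\mathbf Q\mathbf u=\mathbf P\mathbf v,\qquad\mathbf u=r\boldsymbol\beta-\boldsymbol\beta^*,\quad\mathbf v=\boldsymbol\beta^*-\boldsymbol\beta.\tag{B.1}$$

If both sides vanish, then $\boldsymbol\beta^*\in\{\boldsymbol\beta,r\boldsymbol\beta\}$, since one of $\mathbf P,\mathbf Q$ is invertible. Otherwise (F1) gives $\angle(\mathbf u,\mathbf v)\le2\phi<\pi$, which rules out $\boldsymbol\beta^*$ being a nonpositive multiple of $\boldsymbol\beta$.

It remains to treat $\theta=\angle(\boldsymbol\beta^*,\boldsymbol\beta)\in(0,\pi)$. Identify the plane of these vectors with $\mathbb C$, so that $\boldsymbol\beta=1$ and $\boldsymbol\beta^*=\varrho e^{i\theta}$. Then $\angle(\mathbf u,\mathbf v)$ is the argument of
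$$\mathbf v\bar{\mathbf u}/\varrho=(r+1)\cos\theta-(\varrho+r/\varrho)+i(r-1)\sin\theta.$$
This argument is smallest at $\varrho=\sqrt r$, where the right side equals
$$\{(\sqrt r-1)\cos(\theta/2)+i(\sqrt r+1)\sin(\theta/2)\}^2.$$
Hence $\tan\phi\ge\frac{\sqrt r+1}{\sqrt r-1}\tan(\theta/2)$, that is, $\theta\le\theta_{\rm LS}$.

*Equality.* Take $\boldsymbol\beta=\mathbf e_1$, and define $\mathbf u,\mathbf v$ from $\varrho=\sqrt r$ and $\theta=\theta_{\rm LS}$. Then $\angle(\mathbf u,\mathbf v)=2\phi$ and $|\mathbf u|_2=\sqrt r|\mathbf v|_2$. Let $\mathbf w$ be their unit bisector. For $\mathbf a\in\{\mathbf u,\mathbf v\}$, let $\mathbf a_\perp$ be a unit normal to $\mathbf a$ and put $\boldsymbol\Sigma(\mathbf a)=\bar K(\mathbf w\mathbf w^{\mathrm T}+\mathbf a_\perp\mathbf a_\perp^{\mathrm T})$. By (F2) its eigenvalues are $1$ and $K$. Also $\boldsymbol\Sigma(\mathbf a)\mathbf a=\sqrt K|\mathbf a|_2\mathbf w$.

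Give a fraction $1/(1+\sqrt r)$ of the nodes covariance $\boldsymbol\Sigma(\mathbf u)$ and gain $r\kappa$. Give the others covariance $\boldsymbol\Sigma(\mathbf v)$ and gain $\kappa$. Then (B.1) holds, so the angle is $\theta_{\rm LS}$. For Gaussian designs and standard normal noise, Stein's identity gives

$$\kappa_j=(2q_j-1)\{\pi(1+\boldsymbol\beta^{\mathrm T}\boldsymbol\Sigma_j\boldsymbol\beta)/2\}^{-1/2}.\tag{B.2}$$

For small $\kappa>0$, these gains are thus realized by suitable $q_j$. For general $r$, round the number of nodes in each group and use continuity. ∎

### C. Proof of Theorem 2

*Construction.* Let $\mathbf v_\pm=(\sin\phi,\pm\cos\phi)^{\mathrm T}$ and
$$\omega_0=\sigma^2(1-\Delta)^2/16,\qquad\omega_1=1/16,\qquad\omega_2=1/(16r^2).$$
Let $D(\mathbf v,\omega)$ be the symmetric law with total mass $\omega_0$ on $\pm(\bar K/\omega_0)^{1/2}\mathbf v$, total mass $\omega$ on $\pm(\bar K/\omega)^{1/2}\mathbf e_1$, and the rest at zero. Its covariance is $\bar K(\mathbf v\mathbf v^{\mathrm T}+\mathbf e_1\mathbf e_1^{\mathrm T})$, which has eigenvalues $1$ and $K$ for $\mathbf v=\mathbf v_\pm$.

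In configuration $\pm$, the signal is proportional to $\mathbf a_\pm=(1,\mp\Delta\tan\phi)^{\mathrm T}$. Half of the nodes have design $D(\mathbf v_\pm,\omega_1)$ and half have design $D(\mathbf v_\mp,\omega_2)$. There is no noise and there are no flips. We have
$$\frac{\mathbf v_\pm^{\mathrm T}\mathbf a_\pm}{\sqrt{\omega_0}}=\frac{\sigma(1-\Delta)}{\sqrt{\omega_0}}=\frac1{\sqrt{\omega_1}},\qquad\frac{\mathbf v_\mp^{\mathrm T}\mathbf a_\pm}{\sqrt{\omega_0}}=\frac{\sigma(1+\Delta)}{\sqrt{\omega_0}}=\frac1{\sqrt{\omega_2}}.$$
So in group $g\in\{1,2\}$ the index takes only the values $0,\pm\ell_g$, where $\ell_g=(\bar K/\omega_g)^{1/2}/|\mathbf a_\pm|_2$. By (F3), (B1) holds. The gains are $1/\ell_1$ and $1/\ell_2$, and their ratio is $r$. The planar laws are bounded, so (B2) holds with constants depending only on $K$ and $r$.

*Comparison.* In both configurations the label is the sign of the first coordinate. Count the observations in each of the four nonzero pairs of antipodal atoms. Given these counts, the unordered sample has the same law in both configurations.

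Barbour and Hall (1984) show that the total variation distance between $\mathrm{Bin}(M,\omega)$ and $\mathrm{Poisson}(M\omega)$ is at most $\omega$. In each group, the number of observations at nonzero atoms is binomial with success probability at most $1/8$. Replacing it by a Poisson variable makes that group's two counts independent Poisson variables.

Hence, in either configuration, the four counts are within total variation $1/4$ of independent Poisson variables with means $N\omega_0/2$, $N\omega_0/2$, $N\omega_1/2$ and $N\omega_2/2$. The two pooled samples are therefore within total variation $1/2$ of each other.

Since $\angle(\mathbf a_+,\mathbf a_-)=2\theta_{\rm pool}$, the events $\{\angle(\widehat{\mathbf b},\mathbf a_\pm)<\theta_{\rm pool}\}$ are disjoint. The two error probabilities thus sum to at least $1/2$.

If $n=1$, applying any decoder after a uniform random permutation of the nodes gives a pooled decoder. Some permutation of one of the two configurations then has error probability at least $1/4$. ∎

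### D. A uniform deviation bound

**Lemma 2.** Let $(\zeta_i,\mathbf z_{i0},\dots,\mathbf z_{i\ell})$, $i=1,\dots,M$, be independent tuples, with $0\le\ell\le3$ and $|\zeta_i|\le1$. Suppose each $\mathbf z_{ia}$ satisfies the sub-Gaussian bound in (B2). Dependence within a tuple is arbitrary. For $B\ge1$ and $\mathbf u=(\mathbf u_0,\dots,\mathbf u_\ell)$, let
$$f_i(\mathbf u)=\zeta_i(\mathbf z_{i0}^{\mathrm T}\mathbf u_0)\prod_{a=1}^\ell[\mathbf z_{ia}^{\mathrm T}\mathbf u_a]_B,$$
and let $f_i^\circ$ be the same product without clipping. Then, with $C=C(L)$,
$$E\sup_{\mathbf u\in\mathbb S_k^{\ell+1}}\Big|\frac1M\sum_i\{f_i(\mathbf u)-Ef_i^\circ(\mathbf u)\}\Big|\le C\Big\{\sqrt{\frac{d_k}M}+\frac{B^3d_k}M+\frac1{B^3}\Big\}.$$
If $\ell\le1$ and $f_i$ is replaced by $f_i^\circ$, the bound is $C\{(d_k/M)^{1/2}+d_k/M\}$.

*Proof.* Each linear form $\mathbf z_{ia}^{\mathrm T}\mathbf v$ has $L^h$ norm at most $C\sqrt h|\mathbf v|_2$. Hölder's inequality and $1\{|t|>B\}\le|t|^3/B^3$ give $|Ef_i-Ef_i^\circ|\le CB^{-3}$.

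Suppose $\max_a|\mathbf u_a-\mathbf u_a'|_2\le\rho$, with all vectors in the unit ball. Change one argument at a time. Since clipping is 1-Lipschitz, $|f_i(\mathbf u)-f_i(\mathbf u')|$ is at most a sum of $\ell+1$ products of absolute values. Each product has at most three clipped forms and at most two unclipped forms, one of which is evaluated at $\mathbf u_a-\mathbf u_a'$. Using $|[t]_B|^h\le B^{h-2}t^2$ and Hölder's inequality, we get
$$E|f_i(\mathbf u)-f_i(\mathbf u')|^h\le h!\,(C\rho)^2(CB^3\rho)^{h-2},\qquad h=2,3,\dots$$

This is Bernstein's moment condition. It implies that the expected maximum modulus of $J$ centered averages of such increments is at most
$$C\rho\big[\{\log(2J)/M\}^{1/2}+B^3\log(2J)/M\big]$$
(Boucheron et al., 2013, Theorem 2.10 and Corollary 2.6).

The set $\mathbb S_k$ has a $2^{-l}$-net of size at most $(ep/k)^k(3\cdot2^l)^k$. Chain from $\mathbf u=\mathbf 0$, where $f_i=0$, through the products of these nets for $l=0,1,\dots$. At level $l$ we have $\rho\le3\cdot2^{-l}$ and $\log(2J)\le C(l+1)d_k$. Summing over $l$ and using continuity proves the first claim. For unclipped products with $\ell\le1$, there is no bias and the moment bound holds with $B=1$. ∎

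### E. Proof of Theorem 3

*Population bound.* Let $\Lambda=(r+1)^2/(4r)$, so that $\nu=\bar K(\Lambda-1)$. Let $\mathbf c=(\bar{\boldsymbol\Sigma}+\nu\mathbf I)^{-1}\bar{\boldsymbol\mu}$. Writing $\boldsymbol\Sigma_j=\bar K(\mathbf I+\mathbf E_j)$ as in (F1), the equation for $\mathbf c$ becomes
$$\bar\kappa\boldsymbol\beta-\Lambda\mathbf c=-\frac1m\sum_j\mathbf E_j(\kappa_j\boldsymbol\beta-\mathbf c).$$
Under (B4), Kantorovich's inequality gives $\bar\kappa\,m^{-1}\sum_j\kappa_j^{-1}\le\Lambda$. By the Cauchy–Schwarz inequality with weights $\kappa_j$,
$$|\bar\kappa\boldsymbol\beta-\Lambda\mathbf c|_2^2\le\frac{\sigma^2\bar\kappa}m\sum_j\frac{|\kappa_j\boldsymbol\beta-\mathbf c|_2^2}{\kappa_j}\le\sigma^2\big(\bar\kappa^2-2\bar\kappa\boldsymbol\beta^{\mathrm T}\mathbf c+\Lambda|\mathbf c|_2^2\big).$$
Rearranging,
$$(1-\sigma^2)\bar\kappa^2+\Lambda(\Lambda-\sigma^2)|\mathbf c|_2^2\le2(\Lambda-\sigma^2)\bar\kappa\,\boldsymbol\beta^{\mathrm T}\mathbf c.$$
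Applying the arithmetic–geometric mean inequality to the left side yields
$$\cos\angle(\mathbf c,\boldsymbol\beta)\ge\Big\{\frac{\Lambda(1-\sigma^2)}{\Lambda-\sigma^2}\Big\}^{1/2}=(1+\Delta^2\tan^2\phi)^{-1/2}=\cos\theta_{\rm pool},$$
where we used $(\Lambda-1)/\Lambda=\Delta^2$.

*Sampling error.* Put $\mathcal L(\mathbf c)=\frac12\mathbf c^{\mathrm T}(\bar{\boldsymbol\Sigma}+\nu\mathbf I)\mathbf c-\bar{\boldsymbol\mu}^{\mathrm T}\mathbf c$. Its sample version $\widehat{\mathcal L}$ is the objective in (2.2) up to a constant. Lemma 2 gives $|\widehat{\mathcal L}(\mathbf c)-\mathcal L(\mathbf c)|\le o_p(1)(|\mathbf c|_2+|\mathbf c|_2^2)$, uniformly over $k$-sparse $\mathbf c$. Since $\widehat{\mathcal L}(\widehat{\mathbf c})\le0$ and $|\bar{\boldsymbol\mu}|_2\le K$, we have $|\widehat{\mathbf c}|_2=O_p(1)$.

Let $\mathcal S$ be the union of the supports of $\widehat{\mathbf c}$ and $\boldsymbol\beta$, and let $\mathbf c^\circ$ minimize $\mathcal L$ among vectors supported on $\mathcal S$. Identity (2.1) and the eigenvalue bounds survive restriction to $\mathcal S$. The population bound therefore gives $\angle(\mathbf c^\circ,\boldsymbol\beta)\le\theta_{\rm pool}$. Also $\kappa_0/(K+\nu)\le|\mathbf c^\circ|_2\le K$, the lower bound because $\bar{\boldsymbol\mu}^{\mathrm T}\boldsymbol\beta\ge\bar\kappa$.

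Comparing $\widehat{\mathbf c}$ with the feasible point $H_k(\mathbf c^\circ)$ gives
$$\tfrac12|\widehat{\mathbf c}-\mathbf c^\circ|_2^2\le\mathcal L(\widehat{\mathbf c})-\mathcal L(\mathbf c^\circ)\le\tfrac{K+\nu}2|H_k(\mathbf c^\circ)-\mathbf c^\circ|_2^2+o_p(1).$$
Since $|\mathcal S|\le k+s$, the last squared norm is at most $K^2s/k$. It vanishes if $k=p$. Thus $\angle(\widehat{\mathbf c},\mathbf c^\circ)=o_p(1)$, and all bounds are uniform over configurations. ∎

### F. Proof of Theorem 4

Let $\boldsymbol\Psi=m^{-1}\sum_j\boldsymbol\Psi_j$, $k'=\min(p,k+s)$, and
$$\delta=\sup_{\mathbf b,\mathbf u\in\mathbb S_{k'}}\max\big[|\mathbf u^{\mathrm T}\{\widehat{\boldsymbol\Psi}(\mathbf b)-\boldsymbol\Psi(\mathbf b)\}|,\ |\mathbf u^{\mathrm T}(\widehat{\boldsymbol\mu}-\bar{\boldsymbol\mu})|\big].$$
There are at least $N/3$ independent pairs, and $d_{k'}\le Cd_s$. Applying Lemma 2 to $\widehat{\boldsymbol\mu}$ and to each term of (2.3) gives $E\delta\le C(d_s/N)^{1/2}$. With $D_t=|\mathbf b_t-\boldsymbol\beta|_2$, it suffices to prove

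$$D_T\le\sqrt2\{1-1/(32K^5)\}^T+128\,\delta/\bar\kappa.\tag{F.1}$$

This is trivial if $\delta>\bar\kappa/64$, so assume $\delta\le\bar\kappa/64$. If $k=p$, all thresholding errors below are zero.

*Initialization.* By (B3), $\bar{\boldsymbol\mu}^{\mathrm T}\boldsymbol\beta\ge\bar\kappa$ and $|\bar{\boldsymbol\mu}|_2\le K\bar\kappa$. Hence
$$|H_k(\widehat{\boldsymbol\mu})|_2=\sup_{\mathbf u\in\mathbb S_k}\mathbf u^{\mathrm T}\widehat{\boldsymbol\mu}\in[\bar\kappa/2,\,2K\bar\kappa],$$
and $\alpha=\eta\bar\kappa$ lies in $[1/(4K^5),K^{-4}]$. Each discarded entry of $\widehat{\boldsymbol\mu}$ has magnitude at most $2K\bar\kappa/\sqrt k$. Therefore
$$\boldsymbol\beta^{\mathrm T}H_k(\widehat{\boldsymbol\mu})\ge\bar\kappa-\delta-2K\bar\kappa\sqrt{s/k}>0,$$
so $D_0\le\sqrt2$.

*Population step.* Suppose $D_t\le\sqrt2$. Then $\theta=\angle(\mathbf b_t,\boldsymbol\beta)\le\pi/2$ and $\sin^2\theta\ge D_t^2/2$. By Lemma 1 and (B3),
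$$|\mathbf b_t+\eta\boldsymbol\Psi(\mathbf b_t)-\boldsymbol\beta|_2^2\le D_t^2-(2\alpha-\alpha^2K^4)\sin^2\theta\le(1-\alpha/2)D_t^2.$$

*Thresholding.* Let $\mathbf w=H_k(\mathbf z)$. Let $\mathbf z_{\mathcal S}$ agree with $\mathbf z$ on the union of the supports of $\mathbf w$ and $\boldsymbol\beta$, and vanish elsewhere. Then
$$|\mathbf z_{\mathcal S}-\boldsymbol\beta|_2\le(1-\alpha/4)D_t+\eta\delta.$$
At most $s$ entries of $\mathbf z_{\mathcal S}$ are discarded. At least $k-s$ retained entries lie outside the support of $\boldsymbol\beta$, and each is at least as large in magnitude as any discarded one. Thus
$$|\mathbf w-\mathbf z_{\mathcal S}|_2\le\{s/(k-s)\}^{1/2}|\mathbf z_{\mathcal S}-\boldsymbol\beta|_2\le(\alpha/16)|\mathbf z_{\mathcal S}-\boldsymbol\beta|_2.$$

*Normalization.* Since $\mathbf b_t\in\mathbb S_k$ and $\mathbf b_t^{\mathrm T}\boldsymbol\Psi(\mathbf b_t)=0$, we have $|\mathbf w|_2\ge\mathbf b_t^{\mathrm T}\mathbf z\ge1-\alpha/64$. The identity $|\mathbf w-\boldsymbol\beta|_2^2=(|\mathbf w|_2-1)^2+|\mathbf w|_2D_{t+1}^2$ now gives
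$$D_{t+1}\le\frac{1+\alpha/16}{(1-\alpha/64)^{1/2}}\Big\{\Big(1-\frac\alpha4\Big)D_t+\eta\delta\Big\}\le\Big(1-\frac\alpha8\Big)D_t+\frac\alpha8\cdot\frac{16\delta}{\bar\kappa},$$
because the leading factor is at most $1+\alpha/8$. As $16\delta/\bar\kappa\le1/4$, the condition $D_{t+1}\le\sqrt2$ persists. Iterating proves (F.1). ∎

### G. Proof of Theorem 5

By the Varshamov–Gilbert bound, there is a $1/2$-separated set $\mathcal V\subset\mathbb S_{s-1}$ of vectors orthogonal to $\mathbf e_1$, with $|\mathcal V|\ge4$ and $\log|\mathcal V|\ge cd_s$. For $0<\rho\le1/2$, consider the signals $\boldsymbol\beta_{\mathbf v}=(1-\rho^2)^{1/2}\mathbf e_1+\rho\mathbf v$. Their pairwise angles lie in $[\rho/2,\pi/3]$, and $|\boldsymbol\beta_{\mathbf v}-\mathbf e_1|_2^2\le2\rho^2$.

Let all nodes have a common law $P_{\mathbf v}$. Suppose some law $Q$ satisfies $N\,\mathrm{KL}(P_{\mathbf v}\|Q)\le\frac14\log|\mathcal V|$ for all $\mathbf v$. Fano's inequality then gives testing error at least $1/4$, and hence risk at least $c\rho$.

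*First bound.* Take standard normal design and noise, and $2q_j-1=\sqrt\pi\kappa_0$. By (B.2), each gain is $\kappa_0$. The conditional label probabilities lie in $[1/4,3/4]$ and are $C\kappa_0$-Lipschitz in the index. If $Q$ is the law with signal $\mathbf e_1$, then $\mathrm{KL}(P_{\mathbf v}\|Q)\le C\kappa_0^2\rho^2$. Take $\rho=c\min\{1,\kappa_0^{-1}(d_s/N)^{1/2}\}$.

*Second bound.* We use a design that is non-Gaussian in one direction, as in Diakonikolas et al. (2017). Let $\lambda$ be the product of $\mathcal N(\mathbf 0,\mathbf I)$ and counting measure on $\{-1,1\}$. Let $P_{\mathbf v}$ have $\lambda$-density
$$h_{\mathbf v}(\mathbf x,y)=h(y\,\mathbf x^{\mathrm T}\boldsymbol\beta_{\mathbf v}),\qquad h(t)=3^{3/2}\max(t,0)^2e^{-t^2}.$$
Then $Y=\mathrm{sign}(\mathbf x^{\mathrm T}\boldsymbol\beta_{\mathbf v})$ almost surely. The index is symmetric, its magnitude has the law of $\chi_3/\sqrt3$, and the orthogonal component of $\mathbf x$ is an independent standard normal vector. So (B1) holds with identity covariance, and the gain is $\{8/(3\pi)\}^{1/2}>1/4$. The density of $\mathbf x$ is at most twice the standard normal density, which gives (B2) with an absolute $L_0$.

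Let $h_0=h(y\,\mathbf x^{\mathrm T}\mathbf e_1)$, and let $Q$ have density $(h_0+\rho^2)/(1+2\rho^2)$. Put $Z=\mathbf x^{\mathrm T}(\boldsymbol\beta_{\mathbf v}-\mathbf e_1)$. Since $\sqrt h$ is Lipschitz, $|h_{\mathbf v}-h_0|\le C|Z|(\sqrt{h_0}+|Z|)$. Hence
$$I=\int\frac{(h_{\mathbf v}-h_0-\rho^2)^2}{h_0+\rho^2}\,d\lambda\le C\int\Big(Z^2+\frac{Z^4}{\rho^2}+\rho^2\Big)d\lambda\le C\rho^2.$$
By Jensen's inequality, $\mathrm{KL}(P_{\mathbf v}\|Q)\le\log\{(1+2\rho^2)(1-2\rho^2+I)\}\le C\rho^2$. Take $\rho=c\min\{1,(d_s/N)^{1/2}\}$. ∎

### H. Proof of Theorem 6

*Part (a).* Let $\vartheta=\phi/2$ and $R=4\bar K^{1/2}$. Put $\boldsymbol\beta_\pm=(\cos\vartheta,\mp\sin\vartheta)^{\mathrm T}$ and $\mathbf v_\pm=(\sin\vartheta,\pm\cos\vartheta)^{\mathrm T}$, so that $\mathbf v_\pm\perp\boldsymbol\beta_\pm$.

For $\mathbf v\in\{\mathbf v_+,\mathbf v_-\}$ and $w\in\{1,a\}$, let $D_{\mathbf v,w}$ be the symmetric law with total mass $1/16$ on $\pm R\mathbf e_1$, total mass $(w/4)\sin^2\vartheta$ on $\pm R\mathbf v/(2\sin\vartheta)$, and the rest at zero. Its covariance is $\bar K(\mathbf e_1\mathbf e_1^{\mathrm T}+w\mathbf v\mathbf v^{\mathrm T})$. By (F2) and $\vartheta<\phi$, we can fix $a\in(1,2]$ so that all eigenvalues lie in $[1,K]$. For either signal the index lies in $\{0,\pm R\cos\vartheta\}$, so (F3) gives (B1).

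Draw $(\mathbf v,w)$ uniformly and independently at each node, and use standard normal noise. Under signal $\boldsymbol\beta_\pm$, set $q_j=1/2$ if $\mathbf v=\mathbf v_\mp$. If $\mathbf v=\mathbf v_\pm$, set $2q_j-1=\gamma_w$, where $\gamma_1=1$ and $\gamma_a=-1/a$.

Let $g_0=2\Phi(R\cos\vartheta)-1$, with $\Phi$ the standard normal distribution function. Define $g(\pm R\mathbf e_1)=\pm g_0$ and $g=0$ elsewhere. Then $E(Y_j\mid\mathbf x_j)=(2q_j-1)g(\mathbf x_j)$ at every node. The expected gain is $(1-1/a)g_0/(4R\cos\vartheta)>0$, and we take $\kappa_0$ to be half of it.

The probability of a node's two planar observations is the average over $(\mathbf v,w)$ of
$$\tfrac14D_{\mathbf v,w}(\mathbf x)D_{\mathbf v,w}(\mathbf x')\{1+(2q_j-1)yg(\mathbf x)\}\{1+(2q_j-1)y'g(\mathbf x')\}.$$
Expand the product. None of the resulting terms depends on the signal:

- The term without labels involves only the designs, which have the same distribution under both signals.
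- The term in $yy'$ vanishes unless both points are $\pm R\mathbf e_1$, where all four designs agree.
- The term in $y$ is a constant multiple of $g(\mathbf x)\sum_w\gamma_wD_{\mathbf v_\pm,w}(\mathbf x')$. It vanishes when $\mathbf x'$ is off the first axis, because $\sum_ww\gamma_w=0$. On that axis it is the same for both signs. The term in $y'$ is symmetric.

The data therefore have the same law under both signals. The two signals make an angle $\phi<\pi/2$, so under one of them the stated error has probability at least $1/2$. For large $m$, $\mathbb P(\bar\kappa<\kappa_0)\le1/6$. Some realization of the node types with $\bar\kappa\ge\kappa_0$ thus has error probability at least $1/3$.

*Part (b).* Form $\lfloor n/3\rfloor$ disjoint triples at each node, at least $N/5$ in all. Let $B=(N/d_s)^{1/6}$ and $k=\min(2s,p)$. Let $\widehat F(\mathbf b,\mathbf u,\mathbf w)$ be the average over triples of $Y''[\mathbf x''^{\mathrm T}\mathbf w]_B\,\mathbf u^{\mathrm T}\boldsymbol\psi(\mathbf b)$, where $\boldsymbol\psi$ uses the first two measurements and $(\mathbf x'',Y'')$ is the third. Without clipping, its mean is
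$$F(\mathbf b,\mathbf u,\mathbf w)=\frac1m\sum_j(\boldsymbol\mu_j^{\mathrm T}\mathbf w)\,\mathbf u^{\mathrm T}\boldsymbol\Psi_j(\mathbf b).$$
By Lemma 2, $\delta=\sup_{\mathbb S_k^3}|\widehat F-F|$ satisfies $E\delta\le C(d_s/N)^{1/2}$.

Let $\widehat{\mathbf b}$ minimize $\max_{\mathbf u,\mathbf w\in\mathbb S_k}|\widehat F(\mathbf b,\mathbf u,\mathbf w)|$ over $\mathbf b\in\mathbb S_s$. Since $F(\boldsymbol\beta,\cdot,\cdot)=0$, we have $|F(\widehat{\mathbf b},\mathbf u,\mathbf w)|\le2\delta$ for all $\mathbf u,\mathbf w\in\mathbb S_k$.

Let $\theta=\angle(\widehat{\mathbf b},\boldsymbol\beta)$. If $\sin\theta>0$, choose $\mathbf w=\boldsymbol\beta$ and $\mathbf u=(\boldsymbol\beta-\widehat{\mathbf b}\cos\theta)/\sin\theta\in\mathbb S_k$. Lemma 1 gives
$$2\delta\ge\frac1m\sum_j\kappa_j^2(\boldsymbol\beta^{\mathrm T}\boldsymbol\Sigma_j\boldsymbol\beta)\frac{G_j(\widehat{\mathbf b})}{\sin\theta}\ge\bar\kappa^2\sin\theta.$$
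Taking expectations completes the proof. ∎
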